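\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hc}{\mathcal H}
\DeclareMathOperator*{\argmax}{argmax}

\title{Randomized Dinkelbach Method:\\ The Optimal High-Probability Rate without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fractional programs without smoothness assumptions, the best deterministic method has worst-case error $\exp(-n\log n+O(n))$ after $n$ parametric subproblems, and the classical Dinkelbach method already attains this rate. We show that randomization breaks this barrier, and we determine by how much. Suppose that the denominator varies by a factor of at most $\kappa\ge2$, that subproblems are solved exactly, and that $A=n/\log\kappa$ exceeds an absolute constant. Lowering each Dinkelbach iterate by a small random multiple of the step then multiplies the initial error by at most $(C/(A\log\log A))^n$, with high probability on every instance. Apart from the absolute constant $C$, no method that sees the feasible set only through subproblems has a better guarantee. We give matching bounds for every failure probability in $[0,1/2]$. The gain requires non-monotone iterates: for fixed $\theta\in(0,1]$ and large $A$, a method that falls below the optimal value at most $n/(\log A)^{1+\theta}$ times in expectation cannot beat the classical rate. The gain is asymptotic, and for fixed $\kappa$ it is a lower-order term in the number of subproblems.
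\end{abstract}

\section{Introduction}
We consider the fractional program
\begin{equation}\label{FP}\tag{FP}
\alpha^*=\min_{x\in\F}\frac{f_1(x)}{f_2(x)},
\end{equation}
in which $\F$ is a nonempty compact subset of a Euclidean space, $f_1$ and $f_2$ are continuous, and $f_2>0$ on $\F$. Since the work of Dinkelbach \cite{Din}, the usual approach has been to find the root of
\begin{equation}\label{eq:g}
g(\alpha)=\max_{x\in\F}\{-f_1(x)+\alpha f_2(x)\}.
\end{equation}
Each evaluation of $g$ is an optimization problem, called a \emph{subproblem}, and the cost of a method is the number of subproblems it solves. Two facts are standard \cite{Din,Sch}.
\begin{itemize}
\item The function $g$ is convex and strictly increasing, its slopes lie between $\min_\F f_2$ and $\max_\F f_2$, and its root is $\alpha^*$.
\item If $x$ solves the subproblem at $\alpha$, then $f_2(x)\in\partial g(\alpha)$. The corresponding tangent vanishes at $f_1(x)/f_2(x)\ge\alpha^*$.
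\end{itemize}

\subsection{Preliminaries}
\textbf{Notation.} Logarithms are natural unless a base is shown, and $y^+=\max\{y,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute, except in rates quoted from \cite{WCX}. Throughout, $\kappa\ge2$ is a known number with $\max_\F f_2\le\kappa\min_\F f_2$, the budget is $n$ subproblems, and
\[
L=\log\kappa,\qquad A=n/L .
\]
Note that $A\le2n$. The secant slope $\sigma(\alpha)=g(\alpha)/(\alpha-\alpha^*)$, defined for $\alpha\ne\alpha^*$, is nondecreasing and lies between $\min_\F f_2$ and $\max_\F f_2$.

A \emph{method} chooses $n$ real parameters, called queries, one after another. For each it receives an exact maximizer $x$ of \eqref{eq:g} together with $f_1(x)$ and $f_2(x)$. It then outputs a real number $\widehat\alpha$. It may use a random seed, all earlier answers, and unlimited computation. It may know $f_1$ and $f_2$, but it learns about $\F$ only from the answers. An instance includes a rule for selecting maximizers, and is fixed before the seed is drawn. All rules are measurable.

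Let $\mathcal P_\kappa$ be the class of instances that satisfy the bound $\kappa$ and have $-1\le\alpha^*\le0$. Any known bracket for $\alpha^*$ can be brought to this form by replacing $f_1$ with a linear combination of $f_1$ and $f_2$. The \emph{minimax error with failure probability $\delta$} is
\[
V_n(\kappa,\delta)=\inf\bigl\{\varepsilon:\ \text{some method has }\Prob(|\widehat\alpha-\alpha^*|>\varepsilon)\le\delta\text{ on every instance in }\mathcal P_\kappa\bigr\}.
\]

We measure the quality of a Dinkelbach step at scale $2^{-i}$, $i\in\Z$, by
\[
\gamma_i=\min\Bigl\{1,\ 2^i\sup\Bigl(\frac{f_1(x)}{f_2(x)}-\alpha^*\Bigr)\Bigr\},
\]
where the supremum is over all maximizers $x$ at all $\alpha$ with $|\alpha-\alpha^*|\le2^{-i}$. The following lemma says that the step cannot be poor at many scales.

\begin{lemma}\label{lem:budget}
$\sum_{i\in\Z}\gamma_i\le6L$.
\end{lemma}
\begin{proof}
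The function $\Phi(t)=\log(\sigma(\alpha^*+t)/\sigma(\alpha^*-t))$ is nondecreasing and locally Lipschitz on $(0,\infty)$, with values in $[0,L]$. For almost every $t$, the function $g$ is differentiable at $\alpha^*\pm t$. Let $\alpha^*+E_\pm$ be the zeros of the two tangents there. Differentiation gives
\[
t\Phi'(t)=\frac{E_+}{t-E_+}+\frac{E_-}{t+E_-}\ge\frac12\min\Bigl\{1,\frac{\max\{E_+,E_-\}}{t}\Bigr\}.
\]
By convexity, the zero of a tangent does not decrease when the point of contact moves away from $\alpha^*$ on either side. Hence $t\Phi'(t)\ge\gamma_i/4$ for almost every $t\in(2^{-i},2^{1-i})$. Integrating against $dt/t$ yields $\frac14(\log2)\sum_i\gamma_i\le L$.
\end{proof}

\subsection{Overview of the Dinkelbach method and its accelerations}
The classical iteration is
\begin{equation}\label{eq:classical}
\boxed{\alpha_{k+1}=f_1(x_k)/f_2(x_k),}
\end{equation}
where $x_k$ solves the subproblem at $\alpha_k$. It is Newton's method for $g$. Started above $\alpha^*$, it decreases to $\alpha^*$ superlinearly \cite{Sch}. Radzik \cite{Rad} obtained iteration bounds by showing that each step reduces either the residual or the slope. Pardalos and Phillips \cite{PP} added secant lower bounds, and Dadush et al.\ \cite{DKNV} added a deterministic look-ahead step.

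Chen, Zheng and Xia \cite{CZX} gave a globally convergent, non-monotone method of average order at least $\sqrt5$ for sufficiently smooth $g$. They asked whether a higher order is possible at little extra cost, and whether a monotone method can be accelerated. For smooth functions, the local order obtainable from values and first derivatives is at most three \cite{BWW}.

Smoothness of $g$ is a real restriction. For linear and combinatorial problems, $g$ is piecewise linear and may have a very large number of pieces. We therefore study the two questions of \cite{CZX} under the original hypotheses of \eqref{FP}, with worst-case error in place of local order.

\subsection{Overview of minimax results}
Minimax search for the zero of a convex function goes back to Gross and Johnson \cite{GJ}, who used function values only. The closest work to ours is that of Wang, Chen and Xia \cite{WCX}. They determine the deterministic minimax rates for H\"older smoothness of order up to four. Without smoothness, they prove that the deterministic minimax error is
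\begin{equation}\label{eq:barrier}
\exp(-n\log n+O(n)),
\end{equation}
with constants depending on the slope bounds, and that \eqref{eq:classical} attains it. In this sense no deterministic acceleration exists.

Their lower bound divides the available change of slope into equal shares and places each share after seeing a query. Such an argument does not cover randomized methods. We show that its conclusion also fails for them.

Our lower bounds retain the idea of equal shares. We combine it with nested random instances, a standard device in oracle complexity \cite{NY}, and with Yao's averaging argument \cite{Yao}. Altschuler and Parrilo \cite{AP} used random step sizes to accelerate gradient descent, by a different mechanism.

\subsection{Our contributions}
All statements below assume that $A=n/L$ is sufficiently large.

First, we give a randomized Dinkelbach method with one subproblem and one random number per iteration.
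\begin{itemize}
\item It converges globally for every realization of the random numbers (Theorem~\ref{thm:global}).
\item On every instance, with probability at least $1-e^{-n/\log A}$, it returns a feasible point whose objective gap is at most $(C/(A\log\log A))^n$ times the initial error (Theorem~\ref{thm:upper}). For fixed $\kappa$, this improves on \eqref{eq:barrier} by the superexponential factor $(\log\log n)^{-n}$.
\end{itemize}

Second, we prove that this is optimal. For every $\delta\in[0,1/2]$,
\begin{equation}\label{eq:main}
V_n(\kappa,\delta)^{1/n}\asymp\frac{1}{A\log(2+\Lambda)},\qquad
\Lambda=\min\Bigl\{\log A,\ \frac{n}{\log(1/\delta)}\Bigr\},
\end{equation}
where $\asymp$ means equality up to absolute constants and $\Lambda=0$ for $\delta=0$ (Theorem~\ref{thm:minimax}). The case $\delta=0$ recovers \eqref{eq:barrier}. The lower bound already holds for linear fractional programs in two variables.

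Third, we show that the gain needs many non-monotone steps. Fix $\theta\in(0,1]$ and let $A$ be large in terms of $\theta$. If a method makes, on every instance, at most $n/(\log A)^{1+\theta}$ queries below $\alpha^*$ in expectation, then on some instance its error exceeds $(c\theta/A)^n$ with probability close to one (Theorem~\ref{thm:monotone}).

These are complexity results with large constants, and we claim no practical speedup. Corollary~\ref{cor:count} states the saving in subproblems. It is a fixed fraction when the target accuracy is a fixed, sufficiently large power of $1/\kappa$, and a vanishing fraction when $\kappa$ is fixed.

\subsection{Organization}
Section~\ref{sec:method} presents the method and its analysis. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusion} concludes with two open problems.

\section{Randomized Dinkelbach method}\label{sec:method}

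\subsection{Motivation}
This subsection is informal and is not used in the proofs. By Lemma~\ref{lem:budget}, an instance has a total curvature of about $L$ to distribute over the scales. Against a deterministic method, it can place $L/n$ at each of the $n$ scales that the method will visit. Every step then contracts the error by about $1/A$.

Suppose that we subtract from the Dinkelbach point a random guess of its error. With constant probability the new query is somewhat closer to $\alpha^*$ than expected, and it passes the curvature placed for it. Passing $G$ adjacent scales in this way has probability $e^{-O(G)}$. It can save a whole subproblem, which is worth $\log A$ in the logarithm of the error. To make this rare enough, the instance has to cover about $\log\log A$ scales per iteration, which leaves only $1/(A\log\log A)$ for each.

\subsection{The algorithm}
The method is Algorithm~\ref{alg}. Retaining the smallest tangent zero is the safeguard used in \cite{CZX}. For $\tau=0$ the algorithm reduces to \eqref{eq:classical}.

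\begin{algorithm}[ht]
\caption{Randomized Dinkelbach algorithm}\label{alg}
\begin{algorithmic}[1]
\Require $\alpha_0\ge\alpha^*$ (for example, a feasible ratio), a budget $n$, and $\tau\in[0,1/16]$.
\State $U_{-1}\gets+\infty$
\For{$k=0,\dots,n-1$}
\State Find $x_k\in\argmax_{x\in\F}\{-f_1(x)+\alpha_kf_2(x)\}$.
\State $U_k\gets\min\{U_{k-1},\,f_1(x_k)/f_2(x_k)\}$
\State Draw an independent $X_k\ge0$ with density $2(1+x)^{-3}$.
\State $\omega_k\gets\min\{\tau X_k,\sqrt\tau\}$
\State $\alpha_{k+1}\gets U_k-\omega_k|\alpha_k-U_k|$
\EndFor
\State \Return $U_{n-1}$ and a point $x_k$ with this ratio.
\end{algorithmic}
\end{algorithm}

In the analysis we let the loop run indefinitely. We have $\E X_k=1$, $\Prob(X_k>x)=(1+x)^{-2}$, and $\omega_k\le1/4$. Put
\[
e_k=|\alpha_k-\alpha^*|,\qquad D_k=U_k-\alpha^*,\qquad r_k=\max\{e_k,D_k\},\qquad h_k=|\alpha_k-U_k| .
\]
Define the \emph{level} $\ell_k=\lfloor\log_2(1/r_k)\rfloor$ and the ratio $u_k=D_k/r_k$. If $r_k=0$, all later iterates equal $\alpha^*$, and we set $\ell_k=+\infty$ and $u_k=0$. For $r_k>0$, the definition of $\gamma_i$ gives
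\begin{equation}\label{eq:Dgamma}
D_k\le2^{-\ell_k}\gamma_{\ell_k},\qquad u_k\le\min\{1,2\gamma_{\ell_k}\}.
\end{equation}

\subsection{Global convergence}
The results of this subsection hold for every realization.

\begin{lemma}\label{lem:step}
If $\alpha_k\ge\alpha^*$, then $r_k=e_k$. For all $k$,
\begin{equation}\label{eq:step}
r_{k+1}\le\max\{D_k,\omega_kr_k\}\le r_k .
\end{equation}
If $\alpha_{k+1}<\alpha^*$, then $r_{k+1}\le r_k/2$.
\end{lemma}
\begin{proof}
If $\alpha_k\ge\alpha^*$, then $\alpha^*\le U_k\le\alpha_k$, which proves the first claim. In all cases $|e_k-D_k|\le h_k\le e_k+D_k$ and
\begin{equation}\label{eq:signed}
\alpha_{k+1}-\alpha^*=D_k-\omega_kh_k .
\end{equation}
Thus $-\omega_ke_k\le\alpha_{k+1}-\alpha^*\le D_k$. Together with $D_{k+1}\le D_k$, this gives \eqref{eq:step}. If \eqref{eq:signed} is negative, both $e_{k+1}$ and $D_k$ are at most $\omega_kh_k\le r_k/2$.
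\end{proof}

\begin{theorem}\label{thm:global}
Algorithm~\ref{alg} satisfies $\sum_{k\ge0}u_k\le28L$, and both $\alpha_k$ and $U_k$ converge to $\alpha^*$. For $\tau=0$,
\begin{equation}\label{eq:det}
U_{n-1}-\alpha^*\le(28/A)^n(\alpha_0-\alpha^*).
\end{equation}
\end{theorem}
\begin{proof}
Suppose that $\alpha_k$ and $\alpha_{k+1}$ both exceed $\alpha^*$. Write $d_k=f_2(x_k)$ and $\sigma_k=\sigma(\alpha_k)$. Since $\alpha_k-\alpha_{k+1}\ge g(\alpha_k)/d_k$, the subgradient inequality at $\alpha_{k+1}$ gives Radzik's inequality \cite{Rad},
\[
\frac{g(\alpha_{k+1})}{g(\alpha_k)}\le1-\frac{d_{k+1}}{d_k}.
\]
Consequently
\[
\frac{e_{k+1}}{e_k}=\frac{g(\alpha_{k+1})}{g(\alpha_k)}+\frac{e_{k+1}}{e_k}\Bigl(1-\frac{\sigma_{k+1}}{\sigma_k}\Bigr)\le\log\frac{d_k\sigma_k}{d_{k+1}\sigma_{k+1}} .
\]
The iterates above $\alpha^*$ form a strictly decreasing subsequence, along which $d_k\sigma_k$ is nonincreasing. The right-hand sides therefore sum to at most $2L$. So at most $4L$ such pairs have $e_{k+1}/e_k>1/2$.

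The levels are nondecreasing. By Lemma~\ref{lem:step}, only the first iterate at a finite level can lie below $\alpha^*$. The first two iterates at level $i$ contribute at most $4\gamma_i$ to $\sum u_k$, by \eqref{eq:Dgamma}. Each further iterate at that level contributes at most one, and is the second member of a pair counted above. Lemma~\ref{lem:budget} gives $\sum u_k\le24L+4L$.

In particular $u_k\to0$, so $r_k\to0$ by \eqref{eq:step}. For $\tau=0$ we have $D_{n-1}\le r_0\prod_{k<n}u_k$, and the arithmetic--geometric mean inequality gives \eqref{eq:det}.
\end{proof}

\subsection{Convergence rate analysis}
Now let $\tau>0$, and let $T$ be the integer with
\[
1/4<2^T\tau\le1/2 .
\]
Our aim is to show that the level rises by $T-O(1)$ per iteration on average. There are three steps.
\begin{itemize}
\item Lemma~\ref{lem:barrier} bounds from below the chance of keeping to a prescribed schedule of levels for one iteration.
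\item Lemma~\ref{lem:block} compares a block of iterations with $T$ parallel schedules, and shows that the iterates soon find one that they can keep.
\item Theorem~\ref{thm:upper} sums the delays over the blocks.
\end{itemize}
We use the weights
\begin{equation}\label{eq:weights}
v_i=2^T\sum_{j\ge i}2^{(i-j)/2}\gamma_j,\qquad\text{which satisfy}\qquad\sum_{i\in\Z}v_i\le21L\,2^T
\end{equation}
by Lemma~\ref{lem:budget}. They do not depend on the random numbers. Let $\varphi(z)=1-z/2$ for $0\le z\le1$ and $\varphi(z)=0$ for $z>1$. Then $\varphi(z)\ge1-z$ for all $z\ge0$. Write $\E_k$ for expectation conditional on everything that precedes the drawing of $X_k$.

\begin{lemma}\label{lem:barrier}
Let $T\ge32$, and let $i$ be an integer with $v_i\le T$. Then
\begin{equation}\label{eq:barrierstep}
\E_k\,\varphi(2^{i+T}r_{k+1})\ge e^{-30v_i}\,\varphi(2^ir_k).
\end{equation}
Moreover, if $2^ir_k\le1$, then $2^{i+T}r_{k+1}\le v_i+X_k/2$.
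\end{lemma}
\begin{proof}
Put $v=v_i$, $z=2^ir_k$, $z'=2^{i+T}r_{k+1}$ and $a=2^{i+T}D_k$. The cases $z=0$ and $z>1$ are trivial, so assume $0<z\le1$. Then $j=\ell_k\ge i$ and $2^{i-j}<2z$. By \eqref{eq:Dgamma},
\begin{equation}\label{eq:a}
a\le2^{T+i-j}\gamma_j\le2^{(i-j)/2}v\le\min\{1,\sqrt{2z}\}\,v .
\end{equation}
By \eqref{eq:step}, $z'\le a+X_kz/2$. This proves the last claim. For \eqref{eq:barrierstep} we distinguish two cases.

\textbf{Case 1:} $a\le1/4$. Since $\E X_k=1$ and $\varphi(z)\ge1/2$,
\[
\E_k\varphi(z')\ge1-a-z/2=\varphi(z)-a\ge(1-2a)\varphi(z)\ge e^{-4v}\varphi(z).
\]

\textbf{Case 2:} $a>1/4$. From \eqref{eq:a} we get $v>1/4$, $z>1/(32v^2)$ and $a/z\le8v^2$. Hence
\[
u_k=2^{-T}a/z\le8T^22^{-T}\le1/2 .
\]
It follows that $r_k=e_k$ and $r_k/2\le h_k\le3r_k/2$. The number $b=2^{i+T}\tau h_k$ therefore lies in $[z/8,1]$, and
\[
1/4<a/b\le64v^2\le64T^2\le\tau^{-1/2}.
\]
Consider the event $a/b-1/4\le X_k\le a/b$. Its conditional probability is at least $\frac12(1+64v^2)^{-3}$. On this event $\omega_k=\tau X_k$, so \eqref{eq:signed} gives
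\[
2^{i+T}(\alpha_{k+1}-\alpha^*)=a-bX_k\in[0,1/4].
\]
Then $r_{k+1}=e_{k+1}$ by Lemma~\ref{lem:step}, and $\varphi(z')\ge1/2$. Using $\log(1+y)\le\sqrt y$ and $v>1/4$, we conclude that
\[
\E_k\varphi(z')\ge\tfrac14(1+64v^2)^{-3}\ge e^{-6v}e^{-24v}.\qedhere
\]
\end{proof}

Consider a block of $H$ iterations that starts at time $k$ with a finite level $\ell=\ell_k$. Define its \emph{delays} and its \emph{weight} by
\[
\Delta_j=\ell+jT-\ell_{k+j}\quad(0\le j\le H),\qquad S=\sum_{\ell-T<i\le\ell+(H-1)T}v_i .
\]

\begin{lemma}\label{lem:block}
There is an absolute constant $H_0$ such that the following holds for $H_0\le H\le T$. Conditionally on the history at the start of the block, with probability at least $1-2/H$,
\begin{equation}\label{eq:block}
\min\{\Delta_H,T\}\le H+\frac{120\,S}{\log H}.
\end{equation}
\end{lemma}
\begin{proof}
For $q\in\{0,\dots,T-1\}$ put $i(q,j)=\ell-q+jT$ and $W_q=\sum_{j=0}^{H-1}v_{i(q,j)}$. Then $\sum_qW_q=S$, and $\Delta_j\le q$ holds exactly when $2^{i(q,j)}r_{k+j}\le1$. Call $q$ \emph{light} if $W_q\le(\log H)/120$, and \emph{heavy} otherwise. At most $120S/\log H$ values are heavy.

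Suppose that $q$ is light and $\Delta_m\le q$ at some time $m\le H$. By Lemma~\ref{lem:barrier}, the sequence
\[
\mathbf 1\{\Delta_m,\dots,\Delta_j\le q\}\;\varphi\bigl(2^{i(q,j)}r_{k+j}\bigr)\exp\Bigl(30\sum_{m\le t<j}v_{i(q,t)}\Bigr),\qquad m\le j\le H,
\]
is a submartingale. Its first term is at least $1/2$, and the exponential factor is at most $H^{1/4}$. Hence, conditionally on the history at time $k+m$,
\begin{equation}\label{eq:survive}
\Prob(\Delta_j\le q\text{ for all }m\le j\le H)\ge\tfrac12H^{-1/4}.
\end{equation}

We now define a sequence of trials. The first begins at time $0$, when $\Delta_0=0$. A trial that begins at time $m$ selects the least light $q\ge\Delta_m$. It fails at the first $j\in(m,H]$ with $\Delta_j>q$, and the next trial then begins at time $j$. The sequence ends when a trial does not fail or when no light value can be selected.

By \eqref{eq:survive}, the probability of more than $\sqrt H$ failures is at most $\exp(-H^{1/4}/2)$, which is at most $1/H$ for large $H$. The probability that some $X_{k+j}$ in the block exceeds $H$ is also at most $1/H$. Assume that neither event occurs.

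If a trial with value $q$ fails at time $j$, the last claim of Lemma~\ref{lem:barrier} gives
\[
\Delta_j-q=\bigl\lceil\log_2\bigl(2^{i(q,j)}r_{k+j}\bigr)\bigr\rceil\le\lceil\log_2(W_q+H/2)\rceil\le1+\log_2H .
\]
Say that this failure \emph{passes} the integers in $[q,\Delta_j)$. In total, at most $\sqrt H(1+\log_2H)\le H$ integers are passed.

If the sequence ends with a trial of value $q$ that does not fail, then $\Delta_H\le q$, and every integer in $[0,q)$ is heavy or passed. If it ends for lack of a light value, then every integer in $[0,T)$ is heavy or passed. In both cases \eqref{eq:block} follows by counting.
\end{proof}

\begin{theorem}\label{thm:upper}
There are absolute constants $\Lambda_0$ and $C$ with the following property. Let $\Lambda_0\le\Lambda\le\log A$ and
\[
\tau=\frac1{A\log\Lambda}.
\]
For every instance of \eqref{FP} satisfying the bound $\kappa$ and every $\alpha_0\ge\alpha^*$, with probability at least $1-e^{-n/\Lambda}$, Algorithm~\ref{alg} satisfies
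\begin{equation}\label{eq:upper}
0\le U_{k-1}-\alpha^*\le C^n\tau^k(\alpha_0-\alpha^*)\qquad\text{for all }1\le k\le n .
\end{equation}
In particular, the choice $\Lambda=\log A$ gives $U_{n-1}-\alpha^*\le(C/(A\log\log A))^n(\alpha_0-\alpha^*)$.
\end{theorem}
\begin{proof}
Put $K=\log\Lambda$, $H=\lfloor\sqrt\Lambda\rfloor$ and $p=\lfloor n/H\rfloor$. We take $\Lambda_0$ large enough for all the estimates below. Since $2^T>AK/4\ge e^\Lambda$, we have $T\ge\Lambda$.

Divide the first $pH$ iterations into $p$ blocks, and ignore any block that starts with $r_k=0$. Let $\Delta(B)$ be the final delay of a block $B$ and $S(B)$ its weight. Call $B$ \emph{bad} if it violates \eqref{eq:block}.

\emph{Two likely events.} Let $m=\lceil p/K\rceil$. By Lemma~\ref{lem:block}, the probability of at least $m$ bad blocks is at most
\[
\binom pm\Bigl(\frac2H\Bigr)^m\le\Bigl(\frac{2eK}H\Bigr)^m\le e^{-n/(2HK)}\le e^{-2n/\Lambda}.
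\]
Since $\E\prod_{k<n}(1+X_k)=2^n$, the probability that $\sum_{k<n}\log_2(1+X_k)>3n$ is at most $4^{-n}$. As $2\le\Lambda\le n$, these two probabilities sum to at most $e^{-n/\Lambda}$. Assume from now on that neither event occurs. We show that $\sum_B\Delta(B)^+=O(n)$.

\emph{A bound for any family of blocks.} By \eqref{eq:step}, $2^Tr_{k+1}\le(1+2^Tu_k)(1+X_k)r_k$. Therefore
\[
\Delta(B)^+\le1+\sum_{k\in B}\bigl(\log_2(1+2^Tu_k)+\log_2(1+X_k)\bigr).
\]
Theorem~\ref{thm:global} gives $\sum_k2^Tu_k\le14L/\tau=14nK$. We apply $\log_2(1+y)\le2\sqrt y$ and the Cauchy--Schwarz inequality. For any family $\mathcal B$ of blocks containing at most $N$ iterations in all, this yields
\begin{equation}\label{eq:family}
\sum_{B\in\mathcal B}\Delta(B)^+\le4n+8\sqrt{NnK}.
\end{equation}

\emph{Exceptional blocks.} Call $B$ exceptional if it is bad or if $\Delta(B)\ge T$. The bad blocks contain at most $n/K$ iterations. By \eqref{eq:family} with $N=n$, at most $12n\sqrt K/T$ blocks have $\Delta(B)\ge T$. They contain at most $12n\sqrt{K/\Lambda}\le n/K$ iterations. Applying \eqref{eq:family} again, with $N=2n/K$, shows that the exceptional blocks contribute at most $16n$.

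\emph{The remaining blocks.} Each of them raises the level by more than $(H-1)T\ge HT/2$. Its weight is a sum over $HT$ consecutive indices, and levels never decrease. So each $v_i$ occurs in at most two of these weights, and \eqref{eq:weights} gives $\sum S(B)\le21nK$. Since $\log H\ge K/3$, inequality \eqref{eq:block} bounds the contribution of these blocks by
\[
n+\frac{120\cdot21\,nK}{\log H}=O(n).
\]

Finally, let $1\le k\le n$ with $r_{k-1}>0$. The blocks completed by time $k-1$ contain at least $k-H$ iterations, so
\[
\ell_{k-1}\ge\ell_0+(k-H)T-O(n).
\]
Also $HT\le T^2=O(n)$, because $2^T\le AK\le4n^2$. Now \eqref{eq:upper} follows from $D_{k-1}\le2^{-\ell_{k-1}}$, $2^{-\ell_0}\le2(\alpha_0-\alpha^*)$ and $2^{-T}\le4\tau$. If $r_{k-1}=0$, there is nothing to prove.
\end{proof}

The budget need not be known in advance.

\begin{corollary}\label{cor:anytime}
Run Algorithm~\ref{alg} with budgets $2^j$, $j=0,1,\dots$, restarting each time from the best ratio found. Use $\tau=L/(2^j\log\log(2^j/L))$ if $\log(2^j/L)\ge\Lambda_0$, and $\tau=0$ otherwise. Let $\varepsilon_n$ be the best objective gap after $n$ subproblems in total. On every instance satisfying the bound $\kappa$, almost surely,
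\[
\limsup_{n\to\infty}\ (n\log\log n)\,\varepsilon_n^{1/n}\le CL .
\]
\end{corollary}
\begin{proof}
By the Borel--Cantelli lemma, almost surely \eqref{eq:upper} holds in all but finitely many runs. For large $k$, the value of $\tau$ in force at the $k$th subproblem is at most $4L/(k\log\log k)$. The runs begun by time $n$ have total budget at most $2n$. Hence, for some finite random $k_0\ge16$ and all $n\ge k_0$,
\[
\varepsilon_n\le C^{2n}(\alpha_0-\alpha^*)\prod_{k=k_0}^n\frac{4L}{k\log\log k}.
\]
The claim follows from $n!\ge(n/e)^n$ and from $\log\log k\ge\frac12\log\log n$ for $k\ge\sqrt n$ and large $n$.
\end{proof}

\begin{remark}
Algorithm~\ref{alg} does not exploit smoothness. One may first spend $\lfloor n/\log A\rfloor$ subproblems on a method such as those of \cite{CZX,WCX}, and continue from the best upper bound found. By \eqref{eq:upper}, this weakens the guarantee by a factor of at most $\tau^{-n/\log A}\le e^{2n}$, which changes only $C$.
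\end{remark}

\section{Optimality and the need for non-monotone steps}\label{sec:lower}
The argument is organized as follows.
\begin{itemize}
\item Lemma~\ref{lem:local} constructs random instances whose finer structure can be seen only from close to the root.
\item Lemma~\ref{lem:reveal} bounds how much of this structure one query reveals.
\item Theorem~\ref{thm:minimax} arranges the scales in groups and proves \eqref{eq:main}.
\item Theorem~\ref{thm:monotone} uses a skewed distribution to treat nearly monotone methods.
\end{itemize}

\subsection{A family of linear fractional programs}
Let $G\ge1$ be an integer, let $A\ge1$, and put
\[
P=3nG,\qquad\beta=\frac L{2P}=\frac1{6AG}.
\]
Choose positive scales with $s_0=1$ and $s_{i+1}\le s_i/2$. Let $\xi_0,\dots,\xi_{P-1}$ be independent random variables in $[0,1]$, with a common density bounded by $\rho$. Define
\[
z_0=0,\qquad z_{i+1}=z_i-\beta s_i\xi_i,\qquad J_i=[z_i-2s_i,\,z_i+2s_i].
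\]
Take $f_1(x)=x_1$ and $f_2(x)=x_2$ on the polygon
\[
\F=\operatorname{conv}\bigl\{(dz_i,d):\ 0\le i\le P,\ d\in\{e^{\beta i},\kappa e^{-\beta i}\}\bigr\}\subset\R^2 .
\]
Then $1\le f_2\le\kappa$ and $\alpha^*=z_P\in[-1,0]$, so the instance belongs to $\mathcal P_\kappa$. Since $e^{\beta i}\le\kappa e^{-\beta i}$ for $i\le P$, its parametric function is
\[
g=\max_{0\le i\le P}g_i,\qquad
g_i(\alpha)=\begin{cases}e^{\beta i}(\alpha-z_i),&\alpha\le z_i,\\ \kappa e^{-\beta i}(\alpha-z_i),&\alpha\ge z_i.\end{cases}
\]
Each subproblem returns the maximizer with the largest $x_2$. This is the point $(\alpha g'_+(\alpha)-g(\alpha),\,g'_+(\alpha))$, where $g'_+$ is the right derivative.

\begin{lemma}\label{lem:local}
The intervals satisfy $J_0\supset J_1\supset\dots\supset J_P\ni\alpha^*$. For $\alpha\notin J_i$, the answer at $\alpha$ is determined by $\alpha$ and $\xi_0,\dots,\xi_{i-1}$.
\end{lemma}
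\begin{proof}
The nesting follows from $\beta s_i+2s_{i+1}\le2s_i$. Let $i<P$ and $y=\alpha-z_i$ with $|y|>2s_i$. If $y>0$, then
\[
0<e^{-\beta}(\alpha-z_{i+1})\le e^{-\beta}(1+\beta/2)\,y\le y .
\]
If $y<0$, then
\[
e^{\beta}(\alpha-z_{i+1})\le e^\beta(1-\beta/2)\,y\le y .
\]
In both cases $g_{i+1}(\alpha)\le g_i(\alpha)$. By the nesting, $g=\max_{j\le i}g_j$ on the open set $\R\setminus J_i$.
\end{proof}

Fix an arbitrary method, with queries $\alpha_0,\dots,\alpha_{n-1}$ and a seed independent of the $\xi_i$. Let $\Hc_i$ be the $\sigma$-field generated by the seed and $\xi_0,\dots,\xi_{i-1}$. We track what the method may know by indices $I_k\le P$. Set $I_0=0$. If $I_k=P$, set $I_{k+1}=P$. If $I_k=jG+l<P$ with $0\le l<G$, set
\begin{equation}\label{eq:I}
I_{k+1}=\min\{i:\ (j+1)G\le i\le P,\ \text{and }\alpha_k\notin J_i\text{ or }i=P\}.
\end{equation}

\begin{lemma}\label{lem:reveal}
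Each $I_k$ is a stopping time for $(\Hc_i)$, and the first $k$ answers are $\Hc_{I_k}$-measurable. On the event $I_k=i=jG+l<P$,
\begin{equation}\label{eq:reveal}
\Prob(I_{k+1}>i'\mid\Hc_{I_k})\le\frac{4\rho\,s_{i'}}{\beta s_i}\qquad\text{for all }i'\ge(j+1)G .
\end{equation}
On the event $I_n<P$,
\begin{equation}\label{eq:output}
\Prob\bigl(|\widehat\alpha-\alpha^*|\le\beta^2s_{I_n}\mid\Hc_{I_n}\bigr)\le2\beta\rho .
\end{equation}
\end{lemma}
\begin{proof}
We prove the first statement by induction. If it holds for $k$, then $\alpha_k$ is $\Hc_{I_k}$-measurable. Since $J_i$ is $\Hc_i$-measurable, \eqref{eq:I} defines a stopping time. On $\{I_{k+1}=i\}$ the new answer is $\Hc_i$-measurable, by Lemma~\ref{lem:local} if $i<P$ and trivially if $i=P$.

Consequently, on $\{I_k=i\}$ and given $\Hc_{I_k}$, the variables $\xi_i,\dots,\xi_{P-1}$ are independent and have their original law. For $i<i'\le P$, the variable $z_{i'}$ contains the independent summand $-\beta s_i\xi_i$. Its conditional density is therefore at most $\rho/(\beta s_i)$. The event $I_{k+1}>i'$ requires $i'<P$ and $|\alpha_k-z_{i'}|\le2s_{i'}$, which proves \eqref{eq:reveal}. The same density bound for $z_P=\alpha^*$ proves \eqref{eq:output}.
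\end{proof}

\subsection{The minimax error}
\begin{theorem}\label{thm:minimax}
There are absolute constants $c,C,A_0>0$ such that, for all $\kappa\ge2$, $n\ge A_0\log\kappa$ and $\delta\in[0,1/2]$,
\[
\Bigl(\frac{c\log\kappa}{n\log(2+\Lambda)}\Bigr)^n\le V_n(\kappa,\delta)\le\Bigl(\frac{C\log\kappa}{n\log(2+\Lambda)}\Bigr)^n,
\]
where $\Lambda$ is defined in \eqref{eq:main}. Algorithm~\ref{alg}, with a suitable $\tau$, attains the upper bound.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Start from $\alpha_0=0$. If $\Lambda\ge\Lambda_0$, apply Theorem~\ref{thm:upper} and note that $e^{-n/\Lambda}\le\delta$. Otherwise take $\tau=0$ and use \eqref{eq:det}.

\emph{Choice of scales.} For the lower bound, let the $\xi_i$ be uniform, so that $\rho=1$. Let $G$ be the least integer with $2^G\ge4(2+\Lambda)^2$, and put
\[
Q=100/\beta=600AG,\qquad s_{jG+l}=Q^{-j}10^{-l}\quad(j\ge0,\ 0\le l<G).
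\]
Since $\Lambda\le\log A$, we have $10^G\le Q\le A^2$ when $A_0$ is large. In particular $s_{i+1}\le s_i/10$ for all $i$.

\emph{One query.} Condition on $\Hc_{I_k}$, with $I_k=jG+l<P$. Put $Y=I_{k+1}-(j+1)G\ge0$ and $l_0=(l-1)^+$. By \eqref{eq:reveal}, for every integer $t\ge0$,
\[
\Prob(Y>l_0+t)\le\frac{4\cdot10^{\,l-l_0-t}}{\beta Q}\le4\cdot10^{-1-t}.
\]
Hence
\begin{equation}\label{eq:drift}
\E\,2^Y\le2^{l_0}\Bigl(1+\sum_{t\ge0}2^t\,\Prob(Y>l_0+t)\Bigr)\le\tfrac32\,2^{l_0}\le2^l+\tfrac12\mathbf 1\{l=0\}.
\end{equation}
We derive from this two lower bounds on the probability of the event
\[
\Omega=\{\lfloor I_n/G\rfloor\le n+n/\log A\}.
\]

\emph{First bound.} Define $\Psi(jG+l)=j+(2^l-1)/(2^G-1)$ for $0\le l<G$. The function $y\mapsto2^y-1$ is superadditive on $[0,\infty)$, so
\[
\Psi(I_{k+1})\le j+1+\frac{2^Y-1}{2^G-1}.
\]
By \eqref{eq:drift}, $\E[\Psi(I_{k+1})\mid\Hc_{I_k}]\le\Psi(I_k)+1+2^{-G}$. This also holds when $I_k=P$. Thus $\E\Psi(I_n)\le n+n2^{-G}$, while $\Psi(I_n)\ge n$ by \eqref{eq:I}. Markov's inequality gives
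\begin{equation}\label{eq:first}
\Prob(\Omega)\ge1-2^{-G}\log A .
\end{equation}

\emph{Second bound.} Put $Z_k=(1-2^{I_k-(k+1)G})^+$ for $k\le n$. If $Z_k>0$, then $I_k=kG+l$ with $0\le l<G$, and $Z_{k+1}\ge1-2^{Y-G}$. By \eqref{eq:drift},
\[
\E[Z_{k+1}\mid\Hc_{I_k}]\ge Z_k-2^{-G-1}\mathbf 1\{l=0\}\ge(1-2^{-G})Z_k ,
\]
where we used $Z_k\ge1/2$ for $l=0$. The outer inequality is trivial if $Z_k=0$. Since $Z_n>0$ implies $\Omega$,
\begin{equation}\label{eq:second}
\Prob(\Omega)\ge\E Z_n\ge(1-2^{-G})^{n+1}\ge\exp\bigl(-n/(2+\Lambda)^2\bigr).
\end{equation}

\emph{Conclusion.} If $\Lambda=\log A$, then \eqref{eq:first} gives $\Prob(\Omega)\ge31/32$. If $0<\Lambda<\log A$, then $\delta=e^{-n/\Lambda}$, and \eqref{eq:second} gives $\Prob(\Omega)\ge\delta^{1/8}$. If $\Lambda=0$, then $\delta=0<\Prob(\Omega)$. As $\beta\le1/6$ and $\delta\le1/2$, in each case $(1-2\beta)\Prob(\Omega)>\delta$.

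On $\Omega$ we have $I_n<P$ and
\[
\beta^2s_{I_n}\ge Q^{-n-n/\log A-3}\ge Q^{-n}e^{-2n}A^{-6}\ge\Bigl(\frac c{A\log(2+\Lambda)}\Bigr)^n .
\]
By \eqref{eq:output}, the error exceeds the right-hand side with probability greater than $\delta$, taken over the seed and the $\xi_i$. The same then holds, over the seed alone, for some fixed values of the $\xi_i$.
\end{proof}

\begin{corollary}\label{cor:count}
Fix $\delta\in(0,1/2]$. Let $n_{\rm det}$ and $n_{\rm ran}$ be the least budgets that guarantee accuracy $\varepsilon$ on $\mathcal P_\kappa$, deterministically and with failure probability $\delta$, respectively. If $R=\log(1/\varepsilon)/\log\kappa$ is sufficiently large in terms of $\delta$, then, uniformly in $\kappa\ge2$,
\[
n_{\rm det}=\frac{\log(1/\varepsilon)}{\log R-\log\log R+O(1)},\qquad
n_{\rm ran}=\frac{\log(1/\varepsilon)}{\log R-\log\log R+\log\log\log R+O(1)} .
\]
\end{corollary}
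\begin{proof}
Consider budgets with $R/(2\log R)\le A\le2R/\log R$. For these, $\log A=\log R-\log\log R+O(1)$. Also $\Lambda=\log A$ for large $R$, since $n\ge A\log2$. Theorem~\ref{thm:minimax} gives
\[
-\log V_n(\kappa,\delta)=n(\log A+\log\log\log A+O(1)).
\]
For deterministic methods the corresponding quantity is $n(\log A+O(1))$, by \eqref{eq:det} and the lower bound with zero failure probability. Minimax errors are nonincreasing in $n$, so it remains to equate these expressions with $\log(1/\varepsilon)$. Rounding $n$ changes the denominators by $O((\log R)/n)=O(1)$.
\end{proof}

\begin{remark}
The gain does not extend to the mean absolute error. The lower bound with $\delta=e^{-n}$ shows that every method has $\E|\widehat\alpha-\alpha^*|\ge(c/A)^n$ on some instance.
\end{remark}

\subsection{Nearly monotone methods}
A sequence that converges monotonically to $\alpha^*$ stays on one side of it. The next theorem shows that a method with an unbounded gain per step must visit each side often.

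\begin{theorem}\label{thm:monotone}
Let $\theta\in(0,1]$, and let $A$ be sufficiently large in terms of $\theta$. Suppose that on every instance in $\mathcal P_\kappa$ a method makes, in expectation, at most $n/(\log A)^{1+\theta}$ queries strictly below $\alpha^*$. Then on some instance in $\mathcal P_\kappa$,
\[
\Prob\bigl(|\widehat\alpha-\alpha^*|>(c\theta/A)^n\bigr)\ge1-C(\log A)^{-\theta/2}.
\]
The same holds with ``above'' in place of ``below''.
\end{theorem}
\begin{proof}
Take $G=1$, $h=\theta/8$, $Q=2/(\beta h)=96A/\theta$ and $s_i=Q^{-i}$. Let the $\xi_i$ have density proportional to $e^{\lambda\xi}$ on $[0,1]$, where $\lambda=2\log\log A$. For large $A$ we may take $\rho=2\lambda$.

Let $F$ be their distribution function and $b=1/(e^\lambda-1)$. The function $F(x)+b$ equals $be^{\lambda x}$ on $[0,1]$ and is constant on each side of this interval. Therefore, for all real $x$,
\begin{equation}\label{eq:hazard}
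F(x+h)\le e^{2\lambda h}\bigl(F(x-h)+b\bigr)=(\log A)^{\theta/2}\bigl(F(x-h)+b\bigr).
\end{equation}

Condition on $\Hc_{I_k}$, with $I_k=i<P$, and put $x=(z_i-\alpha_k)/(\beta s_i)$. Then $\alpha_k-z_{i+1}=\beta s_i(\xi_i-x)$ and $2s_{i+1}=\beta s_ih$. So $I_{k+1}>i+1$ implies $\xi_i\le x+h$. On the other hand, $\xi_i<x-h$ places $\alpha_k$ to the left of $J_{i+1}$, and hence below $\alpha^*$. By \eqref{eq:hazard},
\[
\Prob(I_{k+1}>i+1\mid\Hc_{I_k})\le(\log A)^{\theta/2}\bigl(\Prob(\alpha_k<\alpha^*\mid\Hc_{I_k})+b\bigr).
\]
For longer jumps, \eqref{eq:reveal} gives
\[
\sum_{t\ge2}\Prob(I_{k+1}>i+t\mid\Hc_{I_k})\le\sum_{t\ge2}2h\rho\,Q^{1-t}\le\lambda/Q .
\]
We sum over $k$ and use the hypothesis together with $b=O((\log A)^{-2})$. This gives
\[
\E[I_n-n]\le(\log A)^{\theta/2}\Bigl(\frac n{(\log A)^{1+\theta}}+nb\Bigr)+\frac{n\lambda}Q\le\frac{Cn}{(\log A)^{1+\theta/2}} .
\]
Since $I_n\ge n$, Markov's inequality shows that $I_n\le n+n/\log A$ with probability at least $1-C(\log A)^{-\theta/2}$. For $A\ge96/\theta$ we have $Q\le A^2$, so on this event
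\[
\beta^2s_{I_n}\ge Q^{-n-n/\log A-2}\ge(c\theta/A)^n .
\]
Apply \eqref{eq:output}, in which $2\beta\rho\le\lambda/A$, and fix the $\xi_i$ by averaging.

For queries above $\alpha^*$, use the density proportional to $e^{-\lambda\xi}$ and upper tails in place of $F$. Now $I_{k+1}>i+1$ implies $\xi_i\ge x-h$, while $\xi_i>x+h$ implies $\alpha_k>\alpha^*$. The rest of the proof is unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For $\kappa\ge2$ and $n\ge A_0\log\kappa$, we have determined the minimax error of fractional programming with exact subproblems, up to an absolute constant per subproblem and for every failure probability up to $1/2$. At this precision, the classical Dinkelbach method is optimal among deterministic methods and among nearly monotone randomized ones. A method that is both randomized and non-monotone gains, with high probability, a further factor of order $\log\log(n/\log\kappa)$ per subproblem, and no method gains more.

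Two problems remain open.
\begin{enumerate}
\item For fixed $\kappa$ and $\delta\in(0,1/2]$, does $(n\log\log n)\,V_n(\kappa,\delta)^{1/n}$ converge, and if so, to what limit?
\item For fixed $\kappa$, how many queries below $\alpha^*$ does the optimal rate require? Our results place the answer between $n/(\log n)^{1+o(1)}$ and $n$.
\end{enumerate}

\end{document}
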